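\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\prob}{\textsc{PoolCascadeMLE}}
\newcommand{\algo}{\textsc{ApproxCascade}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Reconstructing Outbreaks from Pooled Tests:\\ A Short Proof of the $O(k^\epsilon)$ Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an outbreak is monitored by pooled tests, a positive result says only that someone in the pool is infected. Mishra, Adiga and Vullikanti formulated the search for the most likely cascade consistent with such results as the \prob{} problem. Their main theorem states that their algorithm, \algo{}, is an $O(k^\epsilon)$-approximation for every fixed $\epsilon>0$, where $k$ is the number of positive pools. Its proof cites the guarantee of the recursive greedy algorithm for Directed Steiner Tree, which in turn rests on a height reduction theorem and a density lemma. We prove the same theorem, for the same algorithm, with neither ingredient. The proof is self-contained and consists of one averaging argument and one induction.
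\end{abstract}

\section{Introduction}

Wastewater sampling, air sampling and laboratory pooling all test many individuals at once. To reconstruct an outbreak from such data, one must decide both who was infected in each positive pool and how the disease reached them. Mishra, Adiga and Vullikanti~\cite{MAV} pose this as a Maximum Likelihood Estimation (MLE) problem on a contact network. Their algorithm \algo{} turns the instance into a Directed Steiner Tree instance and runs the recursive greedy algorithm of Charikar et al.~\cite{Charikar}. The reduction loses only a factor of two, so nearly all the difficulty of their $O(k^\epsilon)$ bound \cite[Theorem~3]{MAV} lies in the analysis of recursive greedy, which they cite.

The standard analysis has three parts. \emph{Height reduction} replaces the optimal tree by a tree with $h$ levels in the metric closure, losing a factor $O(hk^{1/h})$. A \emph{density lemma} compares each greedy choice with the best tree of bounded height. It is proved by following a recursive call until it has covered a suitable fraction of a well-chosen branch, and identifying this partial run with another call. Finally, a \emph{set cover charging argument} adds up the greedy choices.

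This note makes two contributions.

\smallskip\noindent
1. We prove the $O(k^\epsilon)$ bound for \algo{} from first principles (Section~\ref{sec:approach}), keeping only the third of these parts. The induction hypothesis is the approximation guarantee itself, against a tree of arbitrary height. No shallow tree is constructed, and no recursive call is examined partway through. The one fact about trees that we need is that a $\theta$ fraction of the terminals can be spanned with a $2\theta$ fraction of the length.

\smallskip\noindent
2. The proof shows that each greedy step needs to try only one subtree size. With this restriction, depth $h$ takes $O(kN^h)$ time on an $N$-node digraph once shortest paths are known.

\section{Related work}

The MLE cost used here, which also charges for failed transmissions, comes from work of Mishra et al.~\cite{Mishra23} on individual tests. The pooled problem, Algorithm~\ref{alg:cascade} and the statement of Lemma~\ref{lem:weight} are from~\cite{MAV}. Algorithm~\ref{alg:greedy} is due to Charikar et al.~\cite{Charikar}, whose analysis also uses the charging argument familiar from greedy set cover~\cite{Chvatal}. Height reduction was introduced by Zelikovsky~\cite{Zel}. Helvig, Robins and Zelikovsky~\cite{HRZ} gave the corrected bound; see also~\cite{CZ}.

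The earlier work closest in spirit to our argument is that of Kortsarz and Peleg~\cite{KP} on Steiner trees of bounded diameter in undirected graphs. They obtain an $O(k^\epsilon)$ ratio with their own recursive greedy procedure, and the idea of comparing a greedy step with one piece of a subdivided optimal tree should be credited to them. Finding a cheap piece by walking around a tree is folklore. Azar, Panigrahi and Vardi~\cite{APV} recently used such a walk around a directed Steiner tree to construct a shallow regular tree. What we add is the observation that a single piece, whose size is chosen afresh at each step, is enough to carry an induction for the unmodified algorithm of~\cite{Charikar}.

Recent work has improved the tradeoff between time and ratio for Directed Steiner Tree. In time $N^{h+O(1)}$, Hajiaghayi and Yun~\cite{HY} obtain ratio $O(h^3k^{1/h})$ by rounding a fractional solution. Belgi and Nutov~\cite{BN} obtain $O(h^2k^{1/h})$ in the same time. They also report a short proof for time $N^{O(h)}$ in an appendix, with which we have not made a detailed comparison. These results sharpen the dependence on $h$, whereas we seek the most direct proof for fixed $h$. None of the results mentioned in this section is assumed below.

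\section{Preliminaries}

\noindent\textbf{Disease model.}
The disease spreads from a seed $r$ over an undirected network $G=(V,E)$ under the Independent Cascade model, with transmission probability $p_e>0$ on edge $e$. (Edges with $p_e=0$ can be discarded.) A \emph{cascade} is a connected subgraph containing $r$. A successful transmission on $e$ costs $c_e=-\log p_e$, and a failed one costs $d_e=-\log(1-p_e)$.

\medskip\noindent\textbf{Pool testing.}
Pools are subsets of $V$ and may overlap. Let $\Gamma_1$ be the family of positive pools, let $k=|\Gamma_1|$, and let $S_0$ be the union of the negative pools. A cascade is \emph{consistent} if it avoids $S_0$ and meets every pool in $\Gamma_1$. We assume that $k\ge1$ and that a consistent cascade exists.

\medskip\noindent\textbf{Directed trees.}
In a digraph with nonnegative arc lengths, $\ell(F)$ denotes the total length of a subgraph $F$. An \emph{out-tree} is a rooted tree whose arcs point away from the root.

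\subsection{Problem formulation}

A cascade pays for a success on each of its edges, and for a failure on every other edge that touches it:
\begin{equation}\label{eq:cost}
\Cost(T)=\sum_{e\in E(T)}c_e+\sum_{\substack{e\in E\setminus E(T)\\ e\cap V(T)\neq\emptyset}}d_e .
\end{equation}
This is Expression~(1) of~\cite{MAV}, with its three classes of failed edges written as one sum.

\medskip\noindent\textbf{The \prob{} problem.}
Given $G$, the probabilities $p_e$, the seed $r$ and the test results, find a consistent cascade of minimum $\Cost$.

\section{Our Approach}\label{sec:approach}

We work under the same hypothesis as~\cite{MAV}.

\begin{assumption}\label{as:half}
Every edge has $p_e\le 1/2$, and hence $c_e\ge d_e\ge0$.
\end{assumption}

\subsection{The algorithm}

Give each node $u$ the weight $w(u)=\sum_{e\in E:\,u\in e}d_e$, and each edge $e$ the weight $w(e)=c_e-d_e$. All weights are nonnegative. Write $w(T)$ for the total weight of the nodes and edges of $T$.

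\begin{lemma}\label{lem:weight}
Every cascade $T$ satisfies $\Cost(T)\le w(T)\le 2\,\Cost(T)$.
\end{lemma}

\begin{proof}
Both quantities consist of $\sum_{e\in E(T)}(c_e-d_e)\ge0$ together with the terms $d_e$ for the edges that touch $V(T)$. Each such term is counted once in $\Cost(T)$, and once or twice in $w(T)$.
\end{proof}

Algorithm~\ref{alg:cascade} is \algo{} with its Steiner tree step written out. It calls the recursive greedy routine $A_i(q,v,X)$ of Algorithm~\ref{alg:greedy}, which connects a node $v$ to $q$ terminals from a set $X$. Each call works on its own copy of $X$, and ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{\algo{} with depth $h$ \cite{MAV}}\label{alg:cascade}
\textbf{Input:} A \prob{} instance with seed $r$.\\
\textbf{Output:} A consistent tree $\widehat T_r$.
\begin{algorithmic}[1]
\State Compute the weights $w$ in $G$, and let $G'=G-S_0$.
\State Build a digraph $D$ with
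\Statex \quad an arc $u_{\tin}\to u_{\tout}$ of length $w(u)$ for each node $u$ of $G'$;
\Statex \quad arcs $u_{\tout}\to v_{\tin}$ and $v_{\tout}\to u_{\tin}$ of length $w(uv)$ for each edge $uv$ of $G'$;
\Statex \quad a terminal $t_g$ for each $g\in\Gamma_1$, with arcs $u_{\tout}\to t_g$ of length $0$ for $u\in g\setminus S_0$.
\State $F\gets A_h(k,r_{\tin},\{t_g:g\in\Gamma_1\})$
\State Let $H\subseteq G'$ consist of the nodes and edges that have an arc in $F$.
\State \Return a spanning tree $\widehat T_r$ of $H$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Recursive greedy $A_i(q,v,X)$ \cite{Charikar}}\label{alg:greedy}
\textbf{Input:} An integer $q\ge1$ and a node $v$ of $D$ that can reach at least $q$ terminals of $X$.\\
\textbf{Output:} A subgraph connecting $v$ to $q$ terminals of $X$.
\begin{algorithmic}[1]
\If{$i=1$}
\State \Return the union of shortest paths from $v$ to the $q$ nearest terminals of $X$
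\EndIf
\State $F\gets\emptyset$, \ $m\gets q$
\While{$m>0$}
\For{each $u$ reachable from $v$ and $1\le j\le m$ such that $u$ can reach $j$ terminals of $X$}
\State $F_{u,j}\gets(\text{a shortest path from $v$ to $u$})\cup A_{i-1}(j,u,X)$
\EndFor
\State Choose the pair $(u,j)$ that minimizes $\ell(F_{u,j})/j$.
\State Add $F_{u,j}$ to $F$, delete its terminals from $X$, and set $m\gets m-j$.
\EndWhile
\State \Return $F$
\end{algorithmic}
\end{algorithm}

No arc leaves a terminal, so a walk can meet a terminal only at its end. By induction on $i$, the output of $A_i(q,v,X)$ is therefore a union of walks from $v$ to terminals of $X$, and it contains exactly $q$ terminals. In particular, $H$ is a union of walks in $G'$ that start at $r$ and together meet all positive pools. Thus $\widehat T_r$ is consistent. Each node and edge of $H$ has its own arc in $F$, so
\begin{equation}\label{eq:back}
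w(\widehat T_r)\le\ell(F).
\end{equation}
(In~\cite{Charikar}, each shortest path is treated as one arc of the metric closure. The analysis below applies unchanged under that convention.)

\subsection{The approximation guarantee}

We first show that every tree has a cheap piece of any desired size.

\begin{lemma}\label{lem:piece}
Let $S$ be an out-tree with $m$ marked nodes, and let $1\le j\le m$ be an integer. Then $S$ contains an out-tree $S'$ with at least $j$ marked nodes and $\ell(S')\le 2j\,\ell(S)/m$.
\end{lemma}

\begin{proof}
Ignoring directions, take a closed walk around $S$ that uses each arc twice. Cut the walk at one visit to each marked node. This gives $m$ segments of total length $2\ell(S)$. There are $m$ runs of $j$ cyclically consecutive segments, and each segment lies in $j$ of them. Hence some run has length at most $2j\,\ell(S)/m$. Its nodes and arcs form a subtree $S'$ containing at least $j$ marked nodes. With directions restored, $S'$ is an out-tree rooted at its topmost node.
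\end{proof}

At a greedy step with $m$ terminals still to be found, one option is to travel to the root of such a piece and recurse there. A larger piece spreads the cost of travel over more terminals, while a smaller piece loses less in the recursion. At depth $i$ the two effects balance at size $m^{1-1/i}$.

\begin{lemma}\label{lem:greedy}
Let $C_i=4^{i-1}\,i!$. If $S$ is an out-tree in $D$, rooted at $v$ and containing at least $q\ge1$ terminals of $X$, then
\[
\ell\bigl(A_i(q,v,X)\bigr)\le C_i\,q^{1/i}\,\ell(S).
\]
\end{lemma}

\begin{proof}
We use induction on $i$. Every node of $S$ is within distance $\ell(S)$ of $v$, which proves the case $i=1$.

Let $i\ge2$, and consider an iteration of the while loop that starts with value $m$. Only $q-m$ terminals have been deleted so far, so we can mark $m$ terminals of $S$ that are still in $X$. Put $j=\lfloor m^{1-1/i}\rfloor$. Then
\[
1\le j\le m,\qquad 1/j\le 2m^{1/i-1},\qquad j^{1/(i-1)}\le m^{1/i}.
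\]
Take $S'$ from Lemma~\ref{lem:piece}, and let $u$ be its root. The pair $(u,j)$ is examined in this iteration. The distance from $v$ to $u$ is at most $\ell(S)$, and the induction hypothesis applies to $S'$ and the call $A_{i-1}(j,u,X)$. Since $C_{i-1}\ge1$, we get
\[
\frac{\ell(F_{u,j})}{j}
\le\frac{\ell(S)+C_{i-1}\,j^{1/(i-1)}\,\ell(S')}{j}
\le\Bigl(\frac1j+\frac{2C_{i-1}\,j^{1/(i-1)}}{m}\Bigr)\ell(S)
\le 4C_{i-1}\,m^{1/i-1}\,\ell(S).
\]
The subgraph actually chosen has at most this length per terminal.

Divide the length of each chosen subgraph equally among its terminals, and number the terminals $q,q-1,\dots,1$ in order of deletion. Terminal $s$ is deleted in an iteration that starts with $m\ge s$, so its share is at most $4C_{i-1}s^{1/i-1}\ell(S)$. Finally,
\[
\sum_{s=1}^q s^{1/i-1}\le\int_0^q x^{1/i-1}\,dx=i\,q^{1/i}.
\]
The total length is therefore at most $4iC_{i-1}\,q^{1/i}\ell(S)=C_i\,q^{1/i}\ell(S)$.
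\end{proof}

\begin{theorem}[Theorem 3 of \cite{MAV}]\label{thm:main}
Fix $\epsilon>0$ and let $h=\lceil1/\epsilon\rceil$. Let $\widehat T_r$ be the output of Algorithm~\ref{alg:cascade}, and let $T^*$ be an optimal solution to \prob{}. Under Assumption~\ref{as:half},
\[
\Cost(\widehat T_r)\le 2C_h\,k^{1/h}\,\Cost(T^*)=O(k^\epsilon)\,\Cost(T^*).
\]
\end{theorem}

\begin{proof}
Orient a spanning tree of $T^*$ away from $r$, and replace its nodes and edges by the corresponding arcs of $D$. For each positive pool $g$, add one arc of length zero from this tree to $t_g$. The result is an out-tree $S$ rooted at $r_{\tin}$ that contains all $k$ terminals and has $\ell(S)\le w(T^*)$. By Lemma~\ref{lem:weight}, inequality~\eqref{eq:back} and Lemma~\ref{lem:greedy},
\[
\Cost(\widehat T_r)\le w(\widehat T_r)\le\ell(F)\le C_h\,k^{1/h}\,w(T^*)\le2C_h\,k^{1/h}\,\Cost(T^*).\qedhere
\]
\end{proof}

\noindent\textbf{Unknown seed.}
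The supplement of~\cite{MAV} lets the optimum choose its own root $r^*$. The algorithm is then run from every feasible seed, and the tree of least $\Cost$ is kept. Applying Theorem~\ref{thm:main} to the run from $r^*$ gives the same bound for this version.

\medskip\noindent\textbf{Time complexity.}
The digraph $D$ has $N\le2|V|+k$ nodes. Each call to $A_i$ makes at most $Nk^2$ calls to $A_{i-1}$, so the running time is polynomial for fixed $h$.

The proof of Lemma~\ref{lem:greedy} uses only the size $j=\lfloor m^{1-1/i}\rfloor$. Theorem~\ref{thm:main} therefore remains true if no other size is tried. For this variant, with $h$ fixed and shortest paths precomputed, $A_i(q,v,X)$ takes $O(qN^i)$ time. This is clear for $i=1$. For $i\ge2$, an iteration with size $j$ evaluates at most $N$ candidates in $O(jN^{i-1})$ time each, and the sizes used in the iterations sum to $q$. The top-level call thus takes $O(kN^h)$ time.

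\section{Limitations of the direct analysis}

The constant hidden in our $O(k^\epsilon)$ is $2C_h=2^{O(h\log h)}$, whereas the analysis through height reduction gives $O(h^3)$. This does not affect the theorem of~\cite{MAV}, in which $\epsilon$ is fixed. It does matter when $h$ grows with $k$: our argument does not recover the polylogarithmic ratio that recursive greedy attains in quasi-polynomial time. The hardness theorems and the one-hop problem of~\cite{MAV} are separate results, which we do not treat.

\section{Conclusion}

We have given a self-contained proof that \algo{} approximates \prob{} within $O(k^\epsilon)$. Each greedy step is compared directly with one cheap piece of the optimal tree, which makes both height reduction and the density lemma unnecessary. Lemmas~\ref{lem:piece} and~\ref{lem:greedy} use only that lengths are nonnegative and that no arc leaves a terminal. The latter can always be arranged by attaching a new terminal to each old one with an arc of length zero, so the two lemmas also prove the $O(k^\epsilon)$ bound for Directed Steiner Tree in general. It would be interesting to test whether trying a single size per step retains the accuracy reported in~\cite{MAV} on contact networks.

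\end{document}
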